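# Private Lossless Reclustering via Low-Rank Disjunct Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered secure aggregation lets a server filter Byzantine updates while seeing only sums, but an honest client is discarded whenever its cluster is rejected. Reclustering gives that client another chance, and gives the server more equations. We ask whether reclustering can rescue every honest client from every coalition while exposing no one. With $n$ clients and clusters of size $m$, schedules that release fewer than $n$ sums can do so only against $O(\min\{m,\sqrt n\})$ attackers. We show that, for any fixed bound on the leakage per client, the true threshold is the square of this quantity, $\Theta(\min\{m^2,n\})$. Below the threshold, the best guaranteed fraction of rounds in which an honest client avoids $q$ attackers is $\exp(-\Theta(q/m+qm/n))$, up to a constant factor. The privacy bound holds for any number of rounds. As a consequence, there are $\Omega(n)$-disjunct matrices with $n$ columns whose real rank is an arbitrarily small fraction of $n$.

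## 1 Introduction

Federated learning systems must cope with a curious server and with malicious clients at the same time. Secure aggregation [2] addresses the first threat by revealing only a sum of updates. Robust aggregation addresses the second by inspecting its inputs and rejecting suspicious ones.

The SHARE framework of Velicheti, Xia and Koyejo [1] combines the two. It partitions $n$ clients into clusters of size $m$, sums each cluster securely, and filters the sums. Since a rejected cluster takes its honest members with it, SHARE repeats this procedure $R$ times with the same updates and new partitions. Its authors note that the server needs $R\ge m$ rounds to solve for all updates, and they leave stronger privacy under reclustering for future work.

Reclustering is meant to prevent the loss of honest signal. This suggests the following question.

> Can one publish a reclustering schedule in which, whichever $q$ clients are malicious, every honest client is at least once in a cluster with no attacker, and yet all the sums together reveal little about any client?

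Without such a guarantee, a coalition that knows the schedule can remove a chosen participant from the model update.

Counting equations suggests that $q$ must be small. Once $q\ge\min\{m,\sqrt{2n}\}$, classical group testing bounds force the schedule to release at least $n$ sums. However, what the server learns depends only on the linear span of the clusters. We construct a low-dimensional space that contains enough clusters to route every client around every coalition of up to linear size.

**Summary of contributions:** For every fixed leakage level, we show that the largest tolerable coalition has size $\Theta(\min\{m^2,n\})$. We determine the best guaranteed fraction of clean rounds, up to a constant factor and a constant in the exponent, and derive corresponding bounds on the number of rounds. The construction uses only partitions into equal clusters and unweighted sums, so it changes nothing in SHARE except the choice of partitions.

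## 2 Related Work

**Privacy across rounds.** So et al. [3] show that repeated secure sums over random sets reveal individual updates. They prevent this by forming batches of clients that always participate together, and they prove that their privacy notion forces this structure. With batches, one attacker contaminates every cluster containing any of its batch-mates. They also discuss a weaker notion, which asks that every decodable linear combination involve many clients, and point out that it permits combinations dominated by one client. The measure we use excludes such combinations without forcing batches.

**Disjunct matrices.** A binary matrix is $q$-disjunct if, for any column and any $q$ other columns, some row has a one in the first and zeros in the others [5, 7]. Bassalygo's bound says that such a matrix with $n$ columns has at least $\min\{n,\binom{q+2}{2}\}$ rows [6]. After improvements in [8, 9], Hu and Zhang [10] proved that having fewer rows than columns requires at least $(q+1)^2$ rows. Inan, Kairouz and Özgür [11] treat rows of bounded weight. These results concern the number of rows. We show that the quadratic barrier fails for the real rank.

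**Coding techniques.** Our converse is an averaging argument of the kind used in rank bounds for design matrices [12]. Our peeling argument follows the unique-neighbor reasoning for expander codes [13]. Using a sparse pseudorandom layer to strengthen a local code of poor distance is the idea behind distance amplification [14, 15]. Here, in addition, every repaired check must have coefficients in $\{0,1\}$ over the reals, and the checks must be sampled without knowing the coalition.

The closest work besides [1] is FedGT [4], which runs group tests on overlapping secure sums and measures privacy by the minimum weight of their row span. It takes its test matrices from error-correcting codes and evaluates them for moderate numbers of clients. We ask for the optimal worst-case guarantee when the number of sums is unrestricted. We are not aware of an earlier private design that guarantees every honest client a clean cluster beyond the counting barrier above.

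## 3 Problem Formulation

Let $m$ divide $n$. A *scheme* is a probability distribution on partitions of $[n]$ into clusters of size $m$. A *schedule* is a list of $R$ such partitions, which we identify with the uniform distribution on the list. We write $\mathcal M(i)$ for the cluster containing client $i$. Appendix A summarizes the notation. We consider two threats.

- *Privacy threat model.* The server follows the protocol and may see the sum over every cluster that has positive probability. The updates are real vectors and stay the same across rounds.
- *Robustness threat model.* A coalition $S$ of at most $q$ clients is chosen with full knowledge of the scheme or schedule. A cluster is *clean* if it avoids $S$, and all other clusters are regarded as lost.

**Definition 3.1 (Leakage).** The *leverage* of a subspace $V\subseteq\mathbb R^n$ at coordinate $i$ is
$$\max_{0\ne w\in V}\frac{w_i^2}{\|w\|^2}.$$
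The *leakage* $\lambda_i$ of a scheme is the leverage at $i$ of the span of all its cluster indicators. The scheme is *$\varepsilon$-private* if $\lambda_i\le\varepsilon$ for every $i$.

The leverages of $V$ are the diagonal entries of the orthogonal projection onto $V$. They sum to $\dim V$ and can only decrease on passing to a subspace. If the updates are independent standard Gaussians, each coordinate of update $i$ has conditional variance $1-\lambda_i$ given all the sums. A single clustering has $\lambda_i=1/m$, and $\lambda_i=1$ means that update $i$ can be decoded.

**Definition 3.2 (Retention).** Let
$$\beta_i(q)=\min_{S\subseteq[n]\setminus\{i\},\ |S|\le q}\Pr[\mathcal M(i)\cap S=\emptyset],\qquad \beta(q)=\min_i\beta_i(q).$$
The scheme is *$q$-lossless* if $\beta(q)>0$.

A schedule is $q$-lossless exactly when its cluster indicators form a $q$-disjunct matrix. If the filter accepts precisely the clean clusters, every honest update is accepted in at least a $\beta(q)$ fraction of the rounds.

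## 4 Methodology

We start from clusters that are lines in a finite plane and modify them by local moves that stay inside a fixed subspace. Algorithm 1 outlines one round. Appendix B specifies every step.

**Algorithm 1: Sampling a partition**

*Setup, performed once:*

1. Arrange the clients in bundles of constant size, and split the bundles into groups of size $\Theta(\min\{m^2,n\})$.
2. In each group, treat the bundles as points. Fix a family of lines and nine partitions of the points into small cells.

*Each round:*

3. In each group, activate a random set of parallel lines and open each move with a small constant probability.
4. Apply every connected set of open moves that meets exactly one active line and keeps its indicator in $\{0,1\}$. Call the modified lines *pieces*.
5. Merge pieces at random. Each retained union starts several clusters, each containing one client from every bundle in the union.
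6. Fill all clusters to size $m$ with unused bundles.

### 4.1 System Components

**Lines:** Two lines through a point share nothing else. In a group of $g$ points, each point lies on $\Theta(\sqrt g)$ of our lines, so many of these contain only $O(q/\sqrt g)$ attackers. When $q\gg\sqrt g$, all of them may contain at least one.

**Moves:** To remove a point $j$ from a line, subtract the indicator of a cell containing $j$. This leaves $-1$ at the other points of that cell. Cancel each $-1$ by adding another cell through that point. The result replaces $j$ by a constant number of new points. Some of those may be malicious as well, so the repair is recursive. We show that it terminates, produces no coefficient larger than one, and costs a constant number of moves per attacker on average.

**Bundles:** Whole bundles serve as filler. They let us complete the pieces to a partition into equal clusters at a small cost in leakage.

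*Remark.* The sampler does not know the coalition. It opens the $t$ moves needed for a repair, and no harmful ones, with probability $e^{-O(t)}$. Every move is a combination of the fixed cells, so further rounds never leave the fixed subspace.

## 5 Theory

All proofs are in Appendix B. Throughout, $\varepsilon\in(0,1)$ is fixed and
$$\tau=\frac1m+\frac mn.$$

### 5.1 Counting Equations

We first record the barrier faced by short schedules and by uniformly random reclustering.

**Lemma 1.** *Let $2\le m\le n/2$.*

*(a) A $q$-lossless schedule with $R<m$ rounds has $q<\min\{m,\sqrt{2n}\}$.*

*(b) A schedule of $R$ independent uniform partitions has $\mathbb E\lambda_i\ge R/(R+2m)$ for every $i$.*

Thus uniform reclustering with expected leakage below $1/3$ is always subject to (a).

### 5.2 Retention Analysis

The next bound applies to all schemes.

**Theorem 2.** *In an $\varepsilon$-private scheme, every client $i$ satisfies*
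$$\beta_i(q)\le \exp\!\left(-\tfrac{1-\varepsilon}{4}\,q\tau\right).$$
*Moreover, $\beta(q)=0$ whenever $q\ge\min\{\varepsilon(m-1)^2/(1-\varepsilon),\ \varepsilon n\}$.*

Our main result matches both parts up to constants.

**Theorem 3.** *There is $K=K(\varepsilon)$ with the following property. Whenever $m$ divides $n$ and $K\le m\le n/K$, there is an $\varepsilon$-private scheme with*
$$\beta(q)\ge K^{-1}\exp(-Kq\tau)\qquad\text{for all } q\le\min\{m^2,n\}/K.$$

*Remark.* Even without privacy, averaging over coalitions gives $\beta(q)\le\exp(-q(m-1)/(n-1))$. For $m\ge\sqrt n$, privacy over unlimited rounds therefore costs only constants. For $m\ll\sqrt n$ the term $q/m$ dominates, and smaller clusters make a private client easier to silence. The exponent is smallest for $m$ of order $\sqrt n$.

### 5.3 Rounds and Rank

**Corollary 4.** *For $n,m,q$ as in Theorem 3, the least number $R^*$ of rounds in an $\varepsilon$-private, $q$-lossless schedule satisfies*
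$$e^{(1-\varepsilon)q\tau/4}\le R^*\le\big\lceil 9K(q+1)e^{Kq\tau}\log n\big\rceil.$$
*A schedule of the latter length can be chosen with $\beta(q)\ge e^{-Kq\tau}/(2K)$.*

For $m=\Theta(\sqrt n)$, polynomially many rounds suffice exactly when $q=O(\sqrt n\log n)$. A small constant fraction of attackers requires $e^{\Theta(\sqrt n)}$ rounds, and that many suffice.

**Corollary 5.** *There is $\alpha=\alpha(\varepsilon)>0$ such that, for all large $n$, some $\lfloor\alpha n\rfloor$-disjunct matrix with $n$ columns has real rank at most $\varepsilon n$ and row weights at most $\lceil\sqrt n\rceil$.*

## 6 Discussion and Conclusion

Reclustering can protect every honest client against quadratically more attackers than counting equations suggests. The price is that clean rounds become rare, at the rate given by Theorems 2 and 3.

The results are asymptotic. Our constant $K(\varepsilon)$ is very large, and we have not determined the optimal dependence on $\varepsilon$. Retention guarantees that clean clusters are available, and recognizing them remains the task of the filter. Leakage is not differential privacy, and it does not cover a server that colludes with clients or exploits discreteness of the updates. It would be interesting to know how much of the quadratic gain survives such collusion.

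## References

[1] R. K. Velicheti, D. Xia, O. Koyejo. Secure Byzantine-robust distributed learning via clustering. arXiv:2110.02940, 2021.

[2] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[3] J. So, R. E. Ali, B. Güler, J. Jiao, A. S. Avestimehr. Securing secure aggregation: mitigating multi-round privacy leakage in federated learning. AAAI, 2023.

[4] M. Xhemrishi, J. Östman, A. Wachter-Zeh, A. Graell i Amat. FedGT: identification of malicious clients in federated learning with secure aggregation. arXiv:2305.05506, 2023.

[5] W. H. Kautz, R. C. Singleton. Nonrandom binary superimposed codes. IEEE Trans. Inform. Theory 10, 1964.

[6] A. G. D'yachkov, V. V. Rykov. A survey of superimposed code theory. Problems Control Inform. Theory 12, 1983.

[7] P. Erdős, P. Frankl, Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. Israel J. Math. 51, 1985.

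[8] C. Shangguan, G. Ge. New bounds on the number of tests for disjunct matrices. IEEE Trans. Inform. Theory 62, 2016.

[9] X. Huang, H. Liu. The asymptotic Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.22021, 2026.

[10] Y. Hu, L. Zhang. A proof of the strong Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.24442, 2026.

[11] H. A. Inan, P. Kairouz, A. Özgür. Sparse combinatorial group testing. arXiv:1711.05403, 2017.

[12] B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. STOC, 2011.

[13] M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inform. Theory 42, 1996.

[14] N. Alon, J. Edmonds, M. Luby. Linear time erasure codes with nearly optimal recovery. FOCS, 1995.

[15] G. Cohen, T. Yankovitz. LCC and LDC: tailor-made distance amplification and a refined separation. ECCC TR21-136, 2021.

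[16] D. Puder. Expansion of random graphs: new proofs, new results. Invent. Math. 201, 2015. arXiv:1212.5216.

[17] J. Bourgain, L. Tzafriri. On a problem of Kadison and Singer. J. reine angew. Math. 420, 1991.

[18] J. A. Tropp. The random paving property for uniformly bounded matrices. Studia Math. 185, 2008. arXiv:math/0612070.

[19] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 1960.

## Appendix A: Notations

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n$ | Number of clients | $m$ | Cluster size |
| $q$ | Bound on the coalition size | $R$ | Number of rounds |
| $\lambda_i$ | Leakage | $\beta(q)$ | Retention |
| $g$ | Number of points in a group | $N$ | Number of points after padding |
| $b$ | Cell size | $a$ | Line size |
| $s$ | Field size | $\rho$ | Probability of selecting a line |
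| $\mathbf 1_A$ | Indicator of a set $A$ | $e_j$ | Standard basis vector |

Norms are Euclidean for vectors and spectral for matrices. Logarithms are natural. For a function $w$ on points, $w(A)=\sum_{j\in A}w(j)$.

## Appendix B: Proofs

### B.1 Limits

**Proof of Lemma 1.** (a) One cluster-mate of $i$ from each round forms a coalition that meets all clusters of $i$. Hence $q<R<m$. The schedule has $Rn/m<n$ clusters, so Bassalygo's bound gives $\binom{q+2}{2}<n$.

(b) Put $p=(m-1)/(n-1)\le1/2$. Let $z$ be the average of the $R$ indicators of $\mathcal M(i)$, minus $p\mathbf 1$. This vector lies in the span of the clusters. We have $z_i=1-p$, and $\mathbb E z_j^2=p(1-p)/R$ for $j\ne i$. Therefore
$$\mathbb E\frac1{\lambda_i}\le\frac{\mathbb E\|z\|^2}{(1-p)^2}=1+\frac{m-1}{R(1-p)}\le1+\frac{2m}R.$$
Jensen's inequality finishes the proof. ∎

**Proof of Theorem 2.** Privacy forces $m\ge2$. Suppose that $\mathcal M(i)$ avoids $S$ with positive probability, and put
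$$y=\mathbb E[\mathbf 1_{\mathcal M(i)}\mid \mathcal M(i)\cap S=\emptyset],\qquad p=\max_{j\ne i}y_j.$$
The vector $y$ lies in the span of the clusters. It has $y_i=1$, and its other entries are nonnegative with sum $m-1$. Thus $p\ge(m-1)/(n-1)$ and
$$1/\varepsilon\le\|y\|^2\le1+p(m-1).$$
It follows that
$$p\ge\max\left\{\frac m{2n},\frac{1-\varepsilon}m\right\}\ge\frac{1-\varepsilon}4\,\tau.$$
Adding a maximizing $j$ to $S$ multiplies the probability of avoiding $S$ by $1-p$. Starting from $S=\emptyset$ and repeating $q$ times, or until the probability is zero, gives the first bound.

Next take a maximal family of clusters through $i$ that are pairwise disjoint outside $i$, and let $t$ be its size. The average of their indicators gives $1/\varepsilon\le1+(m-1)/t$. Their union without $i$ therefore has size $t(m-1)\le\varepsilon(m-1)^2/(1-\varepsilon)$. By maximality it meets every cluster through $i$.

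Finally, the span has dimension $k=\sum_i\lambda_i\le\varepsilon n<n$. If $\beta(k)>0$, any $k+1$ columns of the matrix of cluster indicators would contain an identity submatrix of order $k+1$. This is impossible. ∎

### B.2 Cells and lines

Sections B.2–B.4 prove the following statement, from which we deduce Theorem 3 in B.5.

**Proposition 6.** *There is $K_1=K_1(\varepsilon)\ge1$ such that for every integer $g\ge K_1$ there exist a subspace $W_g\subseteq\mathbb R^g$ and a random family of disjoint subsets of $[g]$, called pieces, with these properties.*

*(i) All leverages of $W_g$ are at most $\varepsilon/2$.*

*(ii) Every piece has size at most $K_1\sqrt g$, and its indicator lies in $W_g$.*

*(iii) For every $i\in[g]$ and $S_0\subseteq[g]\setminus\{i\}$ with $|S_0|\le g/K_1$,*
$$\Pr[\,i\text{ lies in a piece disjoint from }S_0\,]\ge K_1^{-1}\exp(-K_1|S_0|/\sqrt g).$$

We use two published results.

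**Fact A** ([16, Theorem 1.5], for the base graph with two vertices and $b$ parallel edges). Fix $b\ge3$. With probability tending to one as $k\to\infty$, the sum of $b$ independent uniform $k\times k$ permutation matrices has norm less than $2\sqrt{b-1}+0.84$ on mean-zero vectors.

**Fact B** ([17]; see [18, Theorem 5]). For every $\xi\in(0,1)$ there is $\rho_0>0$ such that the following holds for large $k$. Let $E$ be a $k\times k$ matrix of norm one with entries at most $(\log k)^{-2}$ in absolute value. If $\sigma$ contains each index independently with probability $\rho_0$, then the principal submatrix $E_\sigma$ satisfies $\mathbb E\|E_\sigma\|\le\xi$.

Fact B also holds for smaller sampling probabilities, by passing to a further submatrix. Take $\rho_0$ for $\xi=2^{-20}$, and set
$$b=\lceil2^{12}/\varepsilon\rceil,\qquad \rho=\min\{\rho_0,\varepsilon/1000\},\qquad \gamma=\frac{(8e^2b)^{-44}}{2eb}.$$
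Let $s$ be the power of two in $[2\sqrt g,4\sqrt g)$, and put $a=b\lceil g/(bs)\rceil$ and $N=as$. For large $g$,
$$g\le N<g+bs,\qquad s/16\le a\le s.$$
We work on $N$ points and remove the surplus in B.4. Asymptotic notation refers to $g\to\infty$, with constants depending on $\varepsilon$.

**Cells.** Take the point set $[b]\times[N/b]$. For $r\in\{0,\dots,8\}$ and $u\in[b]$, choose independent uniform permutations $\pi_{r,u}$ of $[N/b]$. The cells of type $r$ are the sets
$$\{(u,\pi_{r,u}(z)):u\in[b]\},\qquad z\in[N/b].$$
Let $C_r(j)$ be the cell of type $r$ containing $j$. Let $\Gamma$ be the bipartite incidence graph of points and cells, with cells labelled by $(r,z)$. Let $U_r$ be the orthogonal projection onto the mean-zero vectors that are constant on each cell of type $r$.

**Lemma 7.** *With probability $1-o(1)$:*

*(a) every subgraph of $\Gamma$ with $v$ vertices, $1\le v\le\gamma N$, has fewer than $45v/44$ edges;*

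*(b) $\|U_rU_{r'}\|\le1/16$ for all $r\ne r'$.*

*Proof.* (a) The graph has at most $2N$ vertices. Put $k=\lceil45v/44\rceil\le N/(2b)$. Any $k$ prescribed edges are all present with probability at most $(N/b-k)^{-k}\le(2b/N)^k$. A violation on $v$ vertices therefore has probability at most
$$\binom{2N}{v}\binom{v^2}{k}\Big(\frac{2b}N\Big)^k\le\Big(\frac{2eN}v\Big)^v\Big(\frac{2ebv}N\Big)^k\le\Big[4e^2b\Big(\frac{2ebv}N\Big)^{1/44}\Big]^v.$$
The bracket is at most $1/2$, and it tends to zero for each fixed $v$. The sum over $v$ is $o(1)$ by dominated convergence.

(b) The matrix of intersection sizes between cells of types $r$ and $r'$ is a sum of $b$ independent uniform permutation matrices. Its norm on mean-zero vectors equals $b\|U_rU_{r'}\|$. Fact A gives $\|U_rU_{r'}\|\le3/\sqrt b\le1/16$. ∎

Fix cells with these properties.

**Lines.** Choose $A\subseteq\mathbb F_s$ with $|A|=a$. Identify the points with $A\times\mathbb F_s$ by a uniformly random bijection. The lines are the $s^2$ sets $\{(x,ux+v):x\in A\}$ with $u,v\in\mathbb F_s$. They form $s$ parallel classes, each of which partitions the points. Two distinct lines share at most one point.

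**Lemma 8.** *With probability $1-o(1)$:*

*(a) for every point $j$, every line contains at most four points within distance four of $j$ in $\Gamma$;*

*(b) for all lines $L,L'$, possibly equal, and every $r$, at most $\log N$ cells of type $r$ contain two or more points of $L\cup L'$.*

*Proof.* Any $k$ specified points all land in a given set of size at most $2a$ with probability at most $(2/s)^k$. Balls of radius four have $O(1)$ points, so (a) fails with probability $O(Ns^2s^{-5})=o(1)$. With $k=\lceil\log N\rceil$, part (b) fails with probability at most
$$9s^4\binom{N/b}{k}b^{2k}(2/s)^{2k}\le 9s^4\frac{(4b)^k}{k!}=o(1).\qquad∎$$

Fix such a bijection.

**Lemma 9.** *For large $g$, one can select a set $\sigma$ of lines such that:*

*(a) every point lies on between $\rho s/2$ and $2\rho s$ selected lines;*

*(b) the span $W$ of the indicators of all cells and all selected lines has all leverages at most $\varepsilon/2$.*

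*Proof.* Let $Y$ be the $N\times s^2$ matrix with columns $y_L=(\mathbf 1_L-\mathbf 1/s)/\sqrt a$. These have mean zero. We have
$$\sum_L\mathbf 1_L\mathbf 1_L^\top=sI+\mathbf 1\mathbf 1^\top-\sum_{x\in A}\mathbf 1_{\{x\}\times\mathbb F_s}\mathbf 1_{\{x\}\times\mathbb F_s}^\top.$$
Restricting to mean-zero vectors gives $\|Y\|^2\le s/a\le16$. Hence each of the ten matrices
$$Y^\top Y-I,\qquad Y^\top U_rY-I/b\quad(0\le r\le8)$$
has norm at most $16$. To bound their entries, note that
$$\langle y_L,y_{L'}\rangle=\frac{|L\cap L'|}a-\frac1s,\qquad \langle y_L,U_ry_{L'}\rangle=\frac1{ab}\sum_{C\text{ of type }r}|C\cap L|\,|C\cap L'|-\frac1s.$$
By Lemma 8(b), the last sum differs from $|L\cap L'|$ by at most $b^2\log N$. So all entries of the ten matrices are $O(\log N/a)$.

Select each line independently with probability $\rho$. For each of the ten matrices $E$ we have $\mathbb E\|E_\sigma\|\le2^{-16}$. This is immediate if $\|E\|\le2^{-16}$, and otherwise follows from Fact B applied to $E/\|E\|$. By Markov's inequality, all ten submatrices have norm at most $2^{-10}$ with probability at least $1-10/64$. By Chernoff's bound, (a) holds with probability $1-o(1)$. Fix $\sigma$ with both properties.

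Let $Y_\sigma$ consist of the selected columns. For every $z$,
$$\|Y_\sigma z\|^2\ge\tfrac12\|z\|^2,\qquad \|U_rY_\sigma z\|^2\le(1/b+2^{-10})\|z\|^2\le2^{-8}\|Y_\sigma z\|^2.$$
The space $W$ is the sum of the constants, the nine ranges of the $U_r$, and the range of $Y_\sigma$. The constants are orthogonal to the other ten spaces. By the display and Lemma 7(b), unit vectors from two different spaces among those ten have inner product at most $1/16$ in absolute value. So any vectors $f_k$, one from each of the eleven spaces, satisfy
$$\Big\|\sum_k f_k\Big\|^2\ge\Big(1-\frac9{16}\Big)\sum_k\|f_k\|^2\ge\frac13\sum_k\|f_k\|^2.$$
By Cauchy–Schwarz, the leverage of $W$ at $i$ is at most three times the sum of the eleven leverages at $i$.

The constants have leverage $1/N$, and each range of $U_r$ has leverage at most $1/b$. The range of $Y_\sigma$ has leverage at most
$$2\sum_{L\in\sigma}y_L(i)^2\le\frac{2(2\rho s+1)}a\le64\rho+\frac2a.$$
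The resulting bound $3(1/N+9/b+64\rho+2/a)$ is at most $\varepsilon/2$ for large $g$. ∎

### B.3 Repairing a line

A *move* is a pair $(j,r)$, where $j$ is a point and $r\in\{1,\dots,8\}$. Consider the $(b-1)^2$ non-backtracking walks in $\Gamma$ of the form
$$j,\ C_r(j),\ l,\ C_0(l),\ l'\qquad(l\ne j,\ l'\ne l).$$
Let $f_{j,r}$ be the sum of $e_{l'}$ over these walks, and let $F(j,r)$ be its support. The vector of the move is
$$h_{j,r}=f_{j,r}-e_j=\sum_{l\in C_r(j)\setminus\{j\}}\mathbf 1_{C_0(l)}-\mathbf 1_{C_r(j)}\in W.$$

The *footprint* of the move is $\{j\}\cup F(j,r)$. Two moves are *adjacent* if their footprints intersect. A set of moves *meets* a set of points if one of its footprints does. Each footprint has at most $b^2$ points, and each point lies in at most $8b^2$ footprints. Hence each move is adjacent to at most $\Lambda=8b^4$ moves.

**Lemma 10.** *Let $S$ be a set of at most $\gamma N/22$ points. One can choose six indices $D_j\subseteq[8]$ for every $j\in S$ so that $\sum_{j\in S}\sum_{r\in D_j}f_{j,r}$ is a $0/1$ vector.*

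*Proof.* We use induction on $|S|$, the empty case being trivial. For $j\in S$, call $(j,r)$ *blocked* if some non-backtracking walk of length at most eight starts with the edge from $j$ to $C_r(j)$ and ends in $S$, possibly at $j$.

Suppose that every $j\in S$ has three blocked moves. Take a witnessing walk for each, and let $H$ be the union of these walks. It has $v\le22|S|\le\gamma N$ vertices. Points of $S$ have degree at least three in $H$. Every other vertex is interior to a non-backtracking walk, so has degree at least two. Thus $H$ has at least $v+|S|/2\ge45v/44$ edges, contradicting Lemma 7(a).

Some $j\in S$ therefore has six unblocked moves. Let $D_j$ consist of their indices, and apply induction to $S\setminus\{j\}$. It remains to rule out a common endpoint between a walk counted by $f_{j,r}$, with $r\in D_j$, and a different walk counted by some $f_{j',r'}$, with $j'\in S$.

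Two such walks both have length four, so their longest common final segment has at most three edges. Follow the first walk to the start of that segment, and then follow the second walk backwards. The result is non-backtracking, has length at most eight, starts with the edge from $j$ to $C_r(j)$, and ends at $j'$. So $(j,r)$ would be blocked, a contradiction. ∎

**Lemma 11.** *For $S$ as in Lemma 10, there is a nonnegative function $w$ supported on $S$, with $w(S)\le2|S|$, such that every line $L$ has a set $T_L$ of moves satisfying the following.*

*(a) $|T_L|\le w(L)$.*

*(b) $\mathbf 1_L+\sum_{(j,r)\in T_L}h_{j,r}$ is the indicator of a set that contains $L\setminus S$ and avoids $S$.*

*(c) Every connected component of $T_L$ meets $L$.*

*Proof.* Take the sets $D_j$ of Lemma 10. Call $j\in S$ the *parent* of each point of $F(j,r)$, $r\in D_j$. These sets are disjoint, so a point $l$ has at most one parent $p(l)$. For $j\in S$ define
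$$w(j)=\sum_{k\ge0}2^{-k}\,\big|\{l\in S:p^k(l)=j\}\big|,$$
where undefined iterates contribute nothing. Each $l$ contributes at most $\sum_k2^{-k}=2$ in total, so $w(S)\le2|S|$. The function $w$ does not depend on a line.

Fix $L$. By Lemma 8(a), for each $j\in S$ at least two of the six sets $F(j,r)$, $r\in D_j$, avoid $L$. Choose $r(j)$ uniformly among these, independently for different $j$. Let $Q$ be the smallest set that contains $L$ and contains $F(j,r(j))$ whenever $j\in Q\cap S$. Put
$$T_L=\{(j,r(j)):j\in Q\cap S\}.$$
Property (c) holds by the minimality of $Q$. The set $Q$ is the disjoint union of $L$ and the sets $F(j,r(j))$, $j\in Q\cap S$. Hence the vector in (b) equals $\mathbf 1_Q-\mathbf 1_{Q\cap S}$, which proves (b).

Let $l\in S$. It can lie in $Q$ only if $p^k(l)\in L$ for some $k\ge0$. Take the least such $k$, so that $l,p(l),\dots,p^k(l)$ are distinct. For $l$ to lie in $Q$, each of $p(l),\dots,p^k(l)$ must choose the set containing the preceding point of this list. This has probability at most $2^{-k}$. Summing over $l$ gives $\mathbb E|T_L|\le w(L)$, so some outcome satisfies (a). ∎

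### B.4 Sampling the pieces

**Proof of Proposition 6.** Identify $g$ of the $N$ points with $[g]$ and call the others *dummies*. Let $W_g$ consist of the vectors in $W$ that vanish on the dummies. Lemma 9 gives (i).

*The distribution.* Choose a parallel class uniformly, and make each selected line in it *active* independently with probability $1/2$. Independently, make each move *open* with probability $\eta=1/(2\Lambda)$.

Attach a connected component of the open moves to an active line $L$ if two conditions hold:

- it meets $L$ and no other active line;
- adding all its move vectors to $\mathbf 1_L$ gives a $0/1$ vector.

For each active line $L$, add to $\mathbf 1_L$ the vectors of all moves in attached components. Different components have disjoint footprints, so the result is a $0/1$ vector in $W$. The supports obtained from different active lines are disjoint, because an attached component meets only one active line. The pieces are those supports that contain no dummy and have size at most $20b^2a/\rho$. This gives (ii).

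*Choosing a line.* Fix $i$ and $S_0$ as in (iii), and let $S$ be the union of $S_0$ and the dummies. For large $K_1$ we have $|S|\le|S_0|+bs\le\gamma N/22$. Take $w$ from Lemma 11.

A *chain* is a sequence of $k\ge1$ distinct moves in which consecutive moves are adjacent. Its weight is $\eta^k$. Let $u(j)$ be the total weight of the chains whose first footprint contains $j$ and whose last footprint meets $S\cup\{i\}$.

The chains whose first footprint contains a given point have total weight at most
$$\sum_{k\ge1}8b^2\Lambda^{k-1}\eta^k\le1.\tag{1}$$
In particular, $u(i)\le1$. Counting chains from their last move instead gives
$$\sum_ju(j)\le(|S|+1)\sum_{k\ge1}8b^2\cdot\Lambda^{k-1}\cdot b^2\cdot\eta^k=|S|+1.$$

At least $\rho s/2$ selected lines pass through $i$, and they are disjoint outside $i$. The total mass of $w+u$ is at most $3|S|+1$, and $w(i)=0$. So at least $\rho s/4$ of these lines satisfy
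$$w(L)+u(L)\le t:=1+\frac{4(3|S|+1)}{\rho s}.$$
They lie in different parallel classes, so the chosen class contains one with probability at least $\rho/4$. Condition on such a class, and let $L$ be that line. Note that $t=O(1+|S_0|/\sqrt g)$. Also $t\le17a/\rho$, since $|S|\le as$.

*Opening the right moves.* Let $T=T_L$, so $|T|\le t$. Let $\partial T$ be the set of moves outside $T$ that are adjacent to a move in $T$. Call the moves outside $T\cup\partial T$ *outer*. Consider four events.

1. $L$ is active, and no other line of the class that $T$ meets is active. This has probability at least $2^{-1-b^2t}$.
2. All moves of $T$ are open, and no move of $\partial T$ is open. This has probability at least $\eta^t(1-\eta)^{\Lambda t}\ge(\eta/2)^t$.
3. No chain of open outer moves joins $L$ to $S\cup\{i\}$.
4. At most $2a$ moves lie on chains of open outer moves that start at $L$.

Harris's inequality [19] states that decreasing events in independent Bernoulli variables are positively correlated. Event 3 is the intersection of the decreasing events that an individual chain is not fully open. Since $1-x\ge e^{-2x}$ for $0\le x\le1/2$, its probability is at least $e^{-2u(L)}\ge e^{-2t}$.

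By (1), the number of moves counted in event 4 has expectation at most $a$. So event 4 has probability at least $1/2$. It is also decreasing, so events 3 and 4 hold together with probability at least $e^{-2t}/2$. Event 1, event 2, and this intersection depend on disjoint sets of variables and are therefore independent.

*The resulting piece.* Suppose all four events hold. By event 2, each component of $T$ is a component of the open moves. It meets $L$ by Lemma 11(c), and it meets no other active line by event 1. Adding its vectors to $\mathbf 1_L$ gives a $0/1$ vector, since the result agrees with the vector of Lemma 11(b) on its footprints and with $\mathbf 1_L$ elsewhere. Thus all of $T$ is attached to $L$.

By event 3, the other components attached to $L$ change no coordinate in $S\cup\{i\}$. The resulting support therefore contains $i$ and avoids $S$. By event 4 its size is at most $a+b^2(t+2a)\le20b^2a/\rho$, so it is a piece.

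The probability in (iii) is consequently at least
$$\frac\rho4\cdot2^{-1-b^2t}\cdot\Big(\frac\eta2\Big)^t\cdot\frac{e^{-2t}}2=\exp\big(-O(1+|S_0|/\sqrt g)\big).$$
Taking $K_1$ large completes the proof. ∎

### B.5 Equal cluster sizes

**Proof of Theorem 3.** We take $K$ sufficiently large in terms of $b$ and $K_1$.

*Bundles and groups.* Choose $n_{b+1}\equiv n\pmod b$ within distance $b$ of $n/(2b+1)$. Then we can write
$$n=b\,n_b+(b+1)\,n_{b+1},\qquad n_b,\ n_{b+1}\ge\frac n{3b}.$$
Arrange the clients in two disjoint arrays $[n_d]\times[d]$, for $d\in\{b,b+1\}$. A *bundle* is a row $\{j\}\times[d]$.

Put $\delta=\min\{1/(3b),1/(32K_1^2)\}$ and $g=\lfloor\delta\min\{m^2,n\}\rfloor$. Split each $[n_d]$ into groups with sizes in $[g,2g]$, and apply Proposition 6 independently in every group. For large $K$ we have $g\ge K_1$ and $q\le g/K_1$. Every piece has size at most $K_1\sqrt{2g}\le m/4$. Since $\tau\ge\max\{1/m,2/\sqrt n\}$, we also have $1/\sqrt g=O(\tau)$.

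*Starting the clusters.* Give each piece an independent uniform label in $[8n/m]$. Put $\kappa=\lfloor n/(6bm)\rfloor\ge n/(12bm)$. For each array and each label at most $\kappa$, let $B$ be the union of the pieces of that array with that label. If $|B|\le m/2$, start the $d$ clusters $B\times\{k\}$, $k\in[d]$.

This starts at most $\kappa(2b+1)\le n/m$ clusters. Add empty clusters until there are exactly $n/m$. The unassigned clients form whole bundles, say $X$ of size $b$ and $Z$ of size $b+1$, where
$$X,\ Z\ge\frac n{3b}-\frac{\kappa m}2\ge\frac n{4b}.$$

*Filling the clusters.* Each cluster $C$ needs $D_C\in[m/2,m]$ more clients, and $\sum_CD_C=bX+(b+1)Z$. We seek nonnegative integers $x_C,z_C$ with
$$bx_C+(b+1)z_C=D_C,\qquad\sum_Cz_C=Z.$$
These equations also give $\sum_Cx_C=X$.

The admissible values of $z_C$ are the integers in $[0,D_C/(b+1)]$ congruent to $D_C$ modulo $b$. Since $m\ge8b^2$, such values exist. The smallest ones sum to at most $bn/m\le Z$. The largest ones sum to at least
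$$\frac{bX+(b+1)Z}{b+1}-\frac{bn}m\ge Z+\frac X2-\frac n{8b}\ge Z.$$
Every attainable sum is congruent to $Z$ modulo $b$. Raising one $z_C$ by $b$ at a time therefore reaches $Z$.

Fix such integers, and distribute the unassigned bundles of each size uniformly at random according to them. This produces a partition into clusters of size exactly $m$.

*Privacy.* Let $W^{(d)}\subseteq\mathbb R^{n_d}$ be the direct sum of the subspaces of the groups in array $d$. Every cluster indicator lies in the direct sum, over the two arrays, of
$$W^{(d)}\otimes\mathbb R^d+\mathbb R^{n_d}\otimes\operatorname{span}(\mathbf 1).$$
The orthogonal complement of this space is $(W^{(d)})^\perp\otimes\mathbf 1^\perp$. So its leverages are at most
$$1-(1-\varepsilon/2)(1-1/d)\le\varepsilon/2+1/b\le\varepsilon.$$

*Retention.* Fix a client $(i,k)$ in array $d$ and a coalition $S$ of at most $q$ other clients. Call a piece $P$ of this array *dirty* if $P\times\{k\}$ meets $S$. The pieces are disjoint, so at most $q$ are dirty. We condition successively on the following events.

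1. The point $i$ lies in a piece that is not dirty. Apply Proposition 6 with $S_0$ the set of points $j$ in the group of $i$ for which $(j,k)\in S$. The probability is at least $K_1^{-1}e^{-K_1q/\sqrt g}$.
2. This piece receives a label at most $\kappa$. The probability is at least $1/(96b)$.
3. No dirty piece receives the same label. The probability is at least $(1-m/(8n))^q\ge e^{-qm/n}$.
4. The other pieces of this array with that label have total size at most $m/4$. Their expected total size is at most $m/8$, so the probability is at least $1/2$. The client $(i,k)$ now lies in a started cluster that avoids $S$.
5. No bundle added to this cluster meets $S$. At most $m/b$ bundles are added. When they are revealed one at a time, each is uniform among at least $n/(4b)-m/b\ge n/(8b)$ bundles, of which at most $q$ meet $S$. Since $8bq/n\le1/2$, the probability is at least $(1-8bq/n)^{m/b}\ge e^{-16qm/n}$.

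Multiplying these bounds gives
$$\beta(q)\ge\frac1{192\,bK_1}\exp\Big(-\frac{K_1q}{\sqrt g}-\frac{17qm}n\Big)\ge K^{-1}e^{-Kq\tau}.\qquad∎$$

### B.6 Rounds and rank

**Proof of Corollary 4.** A $q$-lossless schedule with $R$ rounds has $\beta(q)\ge1/R$, so Theorem 2 gives the lower bound.

For the upper bound, put $\beta_0=K^{-1}e^{-Kq\tau}$ and draw $R=\lceil9(q+1)\beta_0^{-1}\log n\rceil$ independent partitions from the scheme of Theorem 3. Every outcome is $\varepsilon$-private. For a fixed client and coalition, Chernoff's bound shows that there are fewer than $\beta_0R/2$ clean rounds with probability at most $e^{-\beta_0R/8}<n^{-(q+1)}$. There are at most $n^{q+1}$ pairs consisting of a client and a coalition of size $q$. Hence some outcome works for all of them. ∎

**Proof of Corollary 5.** Put $m=\lceil\sqrt n\rceil$, and apply Theorem 3 with $m^2$ clients and leakage bound $\varepsilon/2$. The matrix of all cluster indicators is $\lfloor m^2/K(\varepsilon/2)\rfloor$-disjunct. Its rows have weight $m$, and its rank is at most $\varepsilon m^2/2\le\varepsilon n$ for large $n$. Deleting $m^2-n$ columns preserves disjunctness and increases neither the rank nor the row weights. ∎
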